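\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},heightrounded,textwidth=420pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Tight Bounds for On-line Interval Coloring]{Tight Bounds for On-line Interval Coloring with Vector and Cardinality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In on-line $(k,d)$ interval coloring, intervals arrive with weight vectors from $[0,1]^d$. At any point, a color may hold at most $k$ intervals, of total weight at most $1$ in each coordinate.
For every $m\geq 3$ we give a strategy that forces $3(m-1)\min\{k,d\}+1$ colors on an $m$-colorable set of intervals.
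An oblivious version achieves the same against randomized algorithms, with probability arbitrarily close to $1$.
Consequently, with or without randomization, the competitive ratio is exactly $3k$ whenever $k\leq d$, and it is $\Theta(\min\{k,d\})$ for all $k$ and $d$.

A second strategy shows that if all weights are at most $1/B$, for a positive integer $B$, then the deterministic competitive ratio is $\Theta(\min\{d,\lceil k/B\rceil\})$.
Thus, without the cardinality constraint, this ratio is linear in $d$ however small the weights are, in contrast to vector bin packing.
All results concern intervals of unrestricted length.
\end{abstract}

\maketitle

\section{Introduction}

Fix a positive integer $d$, and let $k$ be a positive integer or $\infty$.
Consider a finite collection of closed intervals on the real line, each with a \emph{weight vector} in $[0,1]^d$.
A coloring of the intervals is \emph{valid} if every point lies in at most $k$ intervals of any one color, and the weight vectors of these intervals add up to at most $1$ in each coordinate.
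The collection is \emph{$m$-colorable} if it has a valid coloring with at most $m$ colors.

The \emph{on-line $(k,d)$ interval coloring game} has two players, Presenter and Algorithm.
Presenter reveals weighted intervals one at a time.
Algorithm gives each of them a permanent color before seeing the next one, and has to keep the coloring valid.
A strategy for Algorithm is \emph{$r$-competitive} if there is a constant $a$ such that, for every $m$, it uses at most $rm+a$ colors on all $m$-colorable inputs.
The \emph{competitive ratio} of the problem is the infimum of such $r$ over all strategies.
For the \emph{randomized} competitive ratio we count the expected number of colors, and Presenter is \emph{oblivious}: the input is chosen without seeing the moves of Algorithm.

\subsection{Previous work}

For $k=1$ the game is ordinary on-line interval coloring.
Kierstead and Trotter~\cite{KT} showed that $3\omega-2$ colors are necessary and sufficient when at most $\omega$ intervals share a point; see also Chrobak and \'Slusarek~\cite{CS}.
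Leonardi and Vitaletti~\cite{LV} proved that randomization does not lower the ratio $3$.
The case $d=1$, $k=\infty$ is known as coloring with bandwidth.
It has a $10$-competitive algorithm~\cite{AFLN}, and Mikos~\cite{Mikos} gave a lower bound of $4.1626$.

The general game is due to Epstein and Levy~\cite{EL}, who gave a deterministic $O(d)$-competitive algorithm, with a constant independent of $k$.
One can also ignore the weights and run the Kierstead--Trotter algorithm.
An $m$-colorable input has $\omega\leq km$, so this takes at most $3km-2$ colors.
The work closest to ours is by Gutowski and Mikos~\cite{GM}.
For $d\geq2$, they force $(5m-3)\frac{d}{\log d+3}$ colors on an $m(\frac dk+\log d+3)$-colorable input, where logarithms are binary.
The resulting lower bound on the competitive ratio is
\begin{equation}\label{eq:GM}
\frac{5d}{(\log d+3)\left(\frac dk+\log d+3\right)}
\leq \min\left\{\frac{5k}{\log d+3},\ \frac{5d}{(\log d+3)^2}\right\}.
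\end{equation}
They obtain half of this bound for unit intervals.

Their strategy builds on lower bounds for \emph{vector bin packing}, the case in which all intervals coincide and $k=\infty$.
Azar, Cohen, Kamara and Shepherd~\cite{ACKS} encoded graphs by weight vectors.
This turns the graph coloring bound of Halld\'orsson and Szegedy~\cite{HS} into a bound of $\Omega(d/\log^2 d)$ when no additive constant is allowed.
Balogh, Cohen, Epstein and Levin~\cite{BCEL} reached the same order with an additive constant.
Recently, Kawarabayashi, Yoneda and Yoneda~\cite{KYY} raised the deterministic lower bound for $n$-vertex graphs to $\Omega(n/\log n)$.
Through the same encoding this gives $\Omega(d/\log d)$ for deterministic algorithms without an additive constant.
In the other direction, First-Fit is $(d+0.7)$-competitive for vector bin packing~\cite{GGJY}.
Azar, Cohen, Fiat and Roytman~\cite{ACFR} showed that a constant ratio is possible when the weights are small enough in terms of $d$.

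\subsection{Our results}

In Section~\ref{sec:det} we replace the bound~\eqref{eq:GM} by $3\min\{k,d\}$, and in Section~\ref{sec:rand} we extend this to randomized algorithms.
So for all $k\leq d$ the competitive ratio is exactly $3k$, and it is optimal to ignore the weights and never give two intersecting intervals the same color.
For $k>d$ we determine the ratio only up to a constant factor, and $3d$ is not always the exact value, as the bound of Mikos shows for $d=1$.
We do not treat unit intervals.

No construction with identical intervals can give our bound.
On such inputs, the intervals that First-Fit leaves alone in their colors are pairwise incompatible.
Hence First-Fit uses at most $m+\frac{km-m}{2}=\frac{k+1}{2}m$ colors (compare~\cite[Proposition~1.4]{KYY}).
For $k\geq 2$, even three times this ratio is less than $3k$.

In Section~\ref{sec:small} we restrict all weights to be at most $1/B$, and show that the deterministic competitive ratio is $\Theta(\min\{d,\ceil{k/B}\})$.
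For $k=\infty$, this rules out an analogue for intervals of the result in~\cite{ACFR}, at least for deterministic algorithms.

Our first strategy uses several earlier ideas.
The step that gains three colors is the classical one from~\cite{KT,CS}.
Expressing a conflict by one weight close to $1$ and one close to $0$ comes from~\cite{ACKS}, and geometrically decreasing scales for these weights are used in~\cite{GM}.
Collecting colors from independent pieces of the input is the idea behind the lower bound for forests~\cite{Bean,GL}.
The new point is an ordering of the scales under which each coordinate serves $m-1$ levels of the recursion, while the conflicts between different coordinates are too sparse to affect the off-line coloring.

\section{Interval coloring}\label{sec:det}

\begin{theorem}\label{thm:main}
For all $k$, $d$ and every integer $m\geq3$, Presenter can force Algorithm to use at least $3(m-1)\min\{k,d\}+1$ colors on an $m$-colorable input in the on-line $(k,d)$ interval coloring game.
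\end{theorem}

In this section and the next one, let
\[
q=\min\{k,d\},\qquad h^*=q(m-1),\qquad N=3h^*,\qquad \eps=\frac1{4d}.
\]
We first define the weights, then a family of $m$-colorable inputs, and finally the strategy.

Each interval $I$ has a \emph{level} $\ell\in\{0,\dots,h^*\}$.
Its \emph{phase} $\varphi(I)\in\{1,\dots,q\}$ is $1$ if $\ell=0$, and $\ceil{\ell/(m-1)}$ otherwise.
The interval also has a \emph{stamp} $t(I)$ and, if $\ell\geq 1$, a \emph{threshold} $\theta(I)$.
Both are positive integers.
The $i$-th coordinate of its weight vector is
\[
w_i(I)=
\begin{cases}
2\eps^{\theta(I)} & \text{if } i<\varphi(I),\\
1-\eps^{t(I)} & \text{if } i=\varphi(I),\\
0 & \text{if } i>\varphi(I).
\end{cases}
\]
Two intervals $I,J$ with $\varphi(I)\leq\varphi(J)$ \emph{clash} if they intersect and
\[
\varphi(I)=\varphi(J),\qquad\text{or}\qquad \varphi(I)<\varphi(J)\ \text{ and }\ t(I)\geq\theta(J).
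\]

\begin{lemma}\label{lem:clash}
A coloring of such intervals is valid if and only if any two intervals that clash have different colors.
\end{lemma}

\begin{proof}
If $I$ and $J$ clash, then their total weight in coordinate $\varphi(I)$ is either at least $2-2\eps>1$, or equal to $1-\eps^{t(I)}+2\eps^{\theta(J)}>1$.

Conversely, take intervals with a common point, no two of which clash.
Their phases are distinct, so there are at most $q\leq k$ of them.
Fix a coordinate $i$.
If none of them has phase $i$, their total weight in this coordinate is at most $2d\eps<1$.
If one of them, say $I$, has phase $i$, then those of larger phase have thresholds at least $t(I)+1$.
The total weight is then at most $1-\eps^{t(I)}+2d\eps^{t(I)+1}<1$.
\end{proof}

We now define sets of intervals called \emph{towers}.
The \emph{stamp} of a tower is the largest stamp of its intervals, and its \emph{crown} is the set of its intervals with that stamp.
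A tower of height $0$ is a single interval of level $0$.
For $1\leq h\leq h^*$, a tower of height $h$ is built on points $x_0<x_1<\dots<x_e$, where $e\geq1$, and consists of:
\begin{enumerate}
\item towers $T_1,\dots,T_e$ of height $h-1$ with stamps $t_1<\dots<t_e$, where $T_j$ lies in the open interval $(x_{j-1},x_j)$;
\item a possibly empty set of \emph{bridges}, which are intervals $[x_a,x_b]$ with $0\leq a<b<e$ and with pairwise disjoint interiors.
The bridge $[x_a,x_b]$ has level $h$, stamp $t_e$ and threshold $t_b$.
\end{enumerate}
The crown of this tower consists of the bridges and the crown of $T_e$.
No bridge meets $T_e$.
By induction, \emph{an interval in the crown of a tower meets no interval of a higher level in that tower}.

\begin{lemma}\label{lem:offline}
Every tower is $m$-colorable.
\end{lemma}

\begin{proof}
Let $I$ be an interval of level $\ell$.
Call an interval an \emph{ancestor} of $I$ if it meets $I$ and has a higher level.
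Different subtowers of the same height are disjoint, and the bridges of one subtower have disjoint interiors.
Thus $I$ has at most one ancestor on each level.

Suppose that $I$ clashes with an ancestor $J$ of a different phase, so $t(I)\geq\theta(J)$.
Use the notation above for the subtower in which $J=[x_a,x_b]$ is a bridge.
Then $I\in T_j$ for some $a<j\leq b$, and
\[
t(I)\leq t_j\leq t_b=\theta(J).
\]
Equality holds throughout, so $j=b$ and $I$ is in the crown of $T_b$.
Therefore $J$ is the ancestor of $I$ of the lowest level.
This determines $J$.
Since the phase is nondecreasing in the level, it also shows that $I$ has no ancestor of its own phase.
So in this case $I$ clashes with exactly one ancestor, and $1\leq m-2$.

Otherwise, $I$ clashes only with ancestors of its own phase.
There are at most $m-2$ of them if $\ell\geq1$, and at most $m-1$ if $\ell=0$.

Color the intervals greedily in order of decreasing level, and from left to right within a level.
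When we reach $I$, it meets at most one colored interval of its own level, and none if $\ell=0$.
Hence it clashes with at most $m-1$ colored intervals, and one of $m$ colors is available.
The coloring is valid by Lemma~\ref{lem:clash}.
\end{proof}

Number the colors of Algorithm $1,2,\dots$ in order of first use.
A colored tower of height $h$ is \emph{successful} if one of its intervals has a color greater than $N$, or its crown has at least $3h+1$ colors.
A successful tower of height $h^*$ shows that Algorithm has used at least $N+1$ colors.
For a colored tower $T$, let $C(T)\subseteq\{1,\dots,N\}$ be the set of colors at most $N$ that occur on its crown.

Indices $1\leq j_1<j_2<j_3<j_4<e$ determine the following bridges, shown in Figure~\ref{fig:bridges}.
The two \emph{outer bridges} are $[x_{j_1-1},x_{j_1}]$ and $[x_{j_3},x_{j_4}]$.
The \emph{single link} is the bridge $[x_{j_1},x_{j_3}]$.
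The \emph{double link} is the pair of bridges $[x_{j_1},x_{j_2}]$ and $[x_{j_2},x_{j_3}]$.
Once the outer bridges are colored, the \emph{correct link} is the single link if their colors differ, and the double link otherwise.

\begin{figure}[ht]
\centering
\setlength{\unitlength}{0.09in}
\begin{picture}(52,13)
\put(1,0){\framebox(6,3){$T_{j_1}$}}
\put(11,0){\framebox(6,3){$T_{j_2}$}}
\put(21,0){\framebox(6,3){$T_{j_3}$}}
\put(31,0){\framebox(6,3){$T_{j_4}$}}
\put(41,0){\framebox(6,3){$T_e$}}
\multiput(8,1.2)(10,0){4}{$\cdots$}
\put(0.5,5){\framebox(7,1){}}
\put(27.5,5){\framebox(10,1){}}
\put(40,5){outer bridges}
\put(7.5,8){\framebox(20,1){}}
\put(40,8){single link}
\put(7.5,11){\framebox(10,1){}}
\put(17.5,11){\framebox(10,1){}}
\put(40,11){double link}
\end{picture}
\caption{The outer bridges and the two alternative links. The threshold of a bridge is the stamp of the rightmost tower below it.}
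\label{fig:bridges}
\end{figure}

\begin{lemma}\label{lem:step}
Let $T$ be a validly colored tower of height $h\geq1$ in which $T_e$ is successful.
Suppose that $C(T_{j_1})=\dots=C(T_{j_4})=C(T_e)$, and that $T$ contains the outer bridges and the correct link for $j_1<\dots<j_4<e$.
Then $T$ is successful.
\end{lemma}

\begin{proof}
We may assume that no color greater than $N$ occurs in $T$, so $|C(T_e)|\geq 3h-2$.
A bridge $[x_a,x_b]$ clashes with every interval in the crown of $T_b$.
Indeed, such an interval either has the same phase as the bridge, or has a smaller phase and a stamp equal to the threshold of the bridge.
So the outer bridges and the link get no color from $C(T_e)$.

Bridges that share an endpoint clash.
If the outer bridges have different colors, the single link gets a third one.
If they have the same color, the double link gets two further colors.
In both cases the crown of $T$ has at least $|C(T_e)|+3\geq3h+1$ colors.
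\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $h\leq h^*$ that, in any open interval not met by the earlier intervals, Presenter can build a successful tower of height $h$ whose stamp exceeds any prescribed number.
For $h=0$ one interval is enough.

For $h\geq1$, let $n=4\cdot2^N+1$ and choose points $x_0<\dots<x_n$ in the given open interval.
Presenter builds successful towers $T_1,T_2,\dots$ of height $h-1$, with $T_j$ in $(x_{j-1},x_j)$.
Their stamps are increasing and exceed the prescribed number.
Presenter stops at the first index $e$ for which the set $C(T_e)$ has occurred four times before, say at $j_1<\dots<j_4$.
This happens for some $e\leq n$.
Presenter then introduces the outer bridges for these indices, followed by the correct link.
The resulting tower is successful by Lemma~\ref{lem:step}.

For $h=h^*$, Algorithm uses at least $N+1$ colors, and the input is $m$-colorable by Lemma~\ref{lem:offline}.
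\end{proof}

\section{Randomized interval coloring}\label{sec:rand}

\begin{theorem}\label{thm:rand}
For all $k$, $d$, every integer $m\geq3$ and every $\delta>0$, there is a finitely supported distribution on $m$-colorable inputs on which every on-line algorithm, deterministic or randomized, uses at least $3(m-1)\min\{k,d\}+1$ colors with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The strategy above looks at the colors in order to choose $e$, the four indices, and the link.
We make all three choices at random.
Wrong guesses cost nothing, since Lemma~\ref{lem:offline} allows any number of bridges.

By fixing the random bits, we may assume that Algorithm is deterministic.
We prove the following claim by induction on $h\leq h^*$.
\emph{For every $\delta>0$, open interval $U$ and number $t$, there is a finitely supported distribution on towers of height $h$ in $U$, each with stamp greater than $t$ and with an order of presentation, such that the following holds.
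For every algorithm and every earlier input disjoint from $U$, the tower is successful with probability at least $1-\delta$.}
The case $h=0$ is trivial, and the case $h=h^*$ gives the theorem by Lemma~\ref{lem:offline}.

Let $h\geq1$.
Choose positive integers $b\geq4$, $M$ and $n$, in this order, so that
\[
\frac{3\cdot2^N}{b}\leq\frac\delta4,\qquad
\left(1-\frac{1}{2\binom b4}\right)^{M}\leq\frac\delta4,\qquad
\frac{2^NM}{n}\leq\frac\delta4 .
\]
Fix points $x_0<\dots<x_{nb}$ in $U$, and divide $\{1,\dots,nb\}$ into $n$ \emph{blocks} of $b$ consecutive indices.
Using the claim for $h-1$ with error $\delta/4$, draw towers $T_1,\dots,T_{nb}$ one after another, with $T_j$ in $(x_{j-1},x_j)$ and with increasing stamps greater than $t$.
Independently, draw $e$ uniformly from $\{1,\dots,nb\}$.

Present $T_1,\dots,T_e$.
Then process the blocks that precede the block of $e$, from left to right.
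In each of them choose a uniformly random set of four indices, present its outer bridges, and present one of its two links, chosen by a fair coin.
All these choices are independent.
The result is a tower of height $h$, and its distribution does not depend on the algorithm.

For the analysis, imagine running the algorithm on all of $T_1,\dots,T_{nb}$, and let $C_j=C(T_j)$ in this run.
This run is independent of $e$, and agrees with the actual one up to the end of $T_e$.
In particular, $T_e$ fails to be successful with probability at most $\delta/4$.

A block is \emph{rich} for a set $C$ if it contains at least four indices $j$ with $C_j=C$.
An index $j$ is \emph{bad} if fewer than $M$ of the blocks preceding its own are rich for $C_j$.
Fix $C$ and count the bad indices $j$ with $C_j=C$.
At most $3n$ of them lie in blocks that are not rich for $C$.
The others lie in the first $M$ rich blocks, so there are at most $Mb$ of them.
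Thus $e$ is bad with probability at most $2^N(3n+Mb)/(nb)\leq\delta/2$.

Now condition on the towers and on an index $e$ that is not bad.
At least $M$ of the processed blocks are rich for $C_e$.
Consider one of them, and condition also on all the choices made in earlier blocks.
With probability at least $1/\binom b4$, all four chosen indices $j$ have $C_j=C_e$.
Whatever colors the outer bridges then get, the coin selects the correct link with probability $1/2$.
So, except with probability at most $\delta/4$, both events occur in some block.

Altogether, the assumptions of Lemma~\ref{lem:step} hold with probability at least $1-\delta$.
\end{proof}

Letting $m\to\infty$ and $\delta\to0$, and using the two upper bounds recalled in the introduction, we obtain the following.

\begin{theorem}\label{thm:ratio}
The deterministic and the randomized competitive ratio of on-line $(k,d)$ interval coloring are at least $3\min\{k,d\}$.
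Both are equal to $3k$ if $k\leq d$, and both are $\Theta(\min\{k,d\})$ for all $k$ and $d$.
\end{theorem}

The value $3k$ stays the same if additive constants are forbidden, since the upper bound $3km-2$ needs none.

\section{Interval coloring with small weights}\label{sec:small}

\begin{theorem}\label{thm:small}
Let $B$ be a positive integer, and let $D\geq16$ be a power of two with $D\leq d$ and $DB\leq16k$.
For every sufficiently large $m$, Presenter can force a deterministic Algorithm to use more than $Dm/65$ colors on a $17m$-colorable input in the on-line $(k,d)$ interval coloring game, using only the weights $0$ and $1/B$.
\end{theorem}

We use only the first $D$ coordinates and multiply all weights by $B$.
Vectors and matrices are compared entrywise.
For a set $S$ of coordinates, $\one_S$ is its indicator vector, and $v|_S$ is obtained from a vector or matrix $v$ by putting zeros in the coordinates outside $S$.

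The proof is based on an auxiliary game.
A \emph{budget} is a vector $x\in\mathbb Z_{\geq0}^D$.
A \emph{palette} is a matrix $P$ with finitely many rows $P_c\in\{0,\dots,B\}^D$, one for each available color $c$.
In the game with budget $x$ and palette $P$, Presenter obeys three rules:
\begin{enumerate}
\item every weight vector is $\one_S$ for a set $S$ of $16$ coordinates;
\item every new interval has positive length and contains all earlier intervals that it meets;
\item the total weight at every point is at most $x$.
\end{enumerate}
Algorithm loses as soon as, for some color $c$, the total weight of that color at some point exceeds $P_c$ in some coordinate.
We say that $P$ \emph{suffices} for $x$ if Presenter cannot force such a loss in finitely many rounds.
If $P$ suffices for $n\one_S$, then so does $P|_S$.

The first lemma cuts a sufficient palette into pieces so that every run of consecutive pieces is again sufficient.

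\begin{lemma}\label{lem:chain}
Let $0=x^0\leq x^1\leq\dots\leq x^r$ be budgets, and let $P$ suffice for $x^r$.
Then there are palettes $0=P^0\leq P^1\leq\dots\leq P^r\leq P$ such that $P^b-P^a$ suffices for $x^b-x^a$ whenever $0\leq a<b\leq r$.
\end{lemma}

\begin{proof}
Let $H$ be the number of palettes $Q\leq P$.
For every $x\leq x^r$ and every $Q\leq P$ that does not suffice for $x$, fix a winning strategy for Presenter.
Algorithm has finitely many options in each round, so by K\H{o}nig's lemma each of these strategies has a finite game tree.
Choose $L\geq1$ so that each of these trees involves at most $L+1$ different endpoints.

We describe how Presenter plays with budget $x^r$ against the palette $P$.
A point is \emph{free} if no presented interval contains it, and a \emph{region} is an open interval with free endpoints.
The \emph{load} of a subset of the line is the coordinatewise maximum of the total weight over its points.
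Its \emph{profile} is the matrix whose row $c$ is the load caused by the intervals of color $c$.

Call a sequence $0=P^0\leq\dots\leq P^b\leq P$ \emph{good} if it satisfies the conclusion of the lemma for all pairs of indices up to $b$.
For $a\leq b$, an \emph{$a$-ground} is a segment $[y_0,y_L]$ of load at most $x^a$, divided by free points $y_0<\dots<y_L$ into $L$ \emph{cells}, each of profile at least $P^a$.
A \emph{site} for the sequence is a region of load at most $x^b$ that contains pairwise disjoint $a$-grounds, one for each $a\leq b$.

We claim that for every $b\leq r$, in finitely many rounds played inside any given empty region, Presenter can either win or turn that region into a site for some good sequence $P^0,\dots,P^b$.
Since $P$ suffices for $x^r$, there is a play in which Presenter does not win.
So the claim for $b=r$ proves the lemma.

For $b=0$ an empty region is already a site.
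Let $b\geq1$, and assume throughout that Algorithm has not lost.
Presenter applies the claim for $b-1$ in $H^b(LH^2+1)$ subregions with disjoint closures.
Some $LH^2+1$ of them become sites for one good sequence $P^0,\dots,P^{b-1}$.
Reserve the rightmost of these sites, and divide the others into $LH$ groups of $H$ consecutive sites.

Presenter treats each group separately.
He maintains a palette $Q$, initially $P^{b-1}$, such that the convex hull of the group has profile at least $Q$.
In particular, $Q\leq P$.
Suppose that $Q-P^a$ does not suffice for $x^b-x^a$, for some $a<b$.
Presenter takes the $a$-ground of an unused site in the group and plays the fixed winning strategy there, mapping its endpoints into $\{y_0,\dots,y_L\}$ in an order-preserving way.
Rule~(2) is respected because these points were free, and the load of the ground stays at most $x^a+(x^b-x^a)=x^b$.

At the end of this play, some new intervals of one color $c$ share a point and have total weight greater than $(Q-P^a)_{c,i}$ in some coordinate $i$.
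They are nested, so they all contain a common cell.
At some point of that cell, the older intervals of color $c$ have total weight at least $P^a_{c,i}$ in coordinate $i$.
Hence Presenter may increase $Q_{c,i}$ by one.
He repeats this step as long as possible.
As $Q$ can increase at most $H-1$ times, he does not run out of sites.
In the end, $Q-P^a$ suffices for $x^b-x^a$ for every $a<b$.

Some $L$ groups end with the same palette $Q$.
Put $P^b=Q$, so that $P^0,\dots,P^b$ is good.
Let $y_0$ be the left end of the first of these groups, and let $y_j$ be the right end of the $j$-th one.
These points are free, and the whole region has load at most $x^b$, so they define a $b$-ground.
The reserved site lies to its right and contains the grounds for all $a<b$.
This proves the claim.
\end{proof}

We measure palettes with a potential.
Write $z_+=\max\{z,0\}$, and let $f(t)=\bigl((\sqrt t-2)_+\bigr)^2$ for $t\geq0$.
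This function is convex and nondecreasing, and it vanishes for $t\leq4$.
With $\eta=(BD)^{-2}$, define, for $v\in\mathbb Z_{\geq0}^D$ and a palette $P$,
\[
\psi(v)=\sum_{\lambda=1}^{\infty}f\bigl(|\{i: v_i\geq\lambda\}|\bigr)+\eta\sum_{i<j}v_iv_j,
\qquad
\Psi(P)=\sum_c\psi(P_c).
\]
The first sum is the Lov\'asz extension~\cite{Lovasz} of the set function $U\mapsto f(|U|)$.
The function $\psi$ is nonnegative and monotone, and it vanishes on vectors with at most one nonzero coordinate.
Every row of a palette satisfies $\psi(P_c)\leq Bf(D)+\frac12\leq BD$.

\begin{lemma}\label{lem:psi}
The potential has the following two properties.
\begin{enumerate}
\item[(a)] For all $u,v$, we have $\psi(u+v)\geq\psi(u)+\psi(v)+\eta\sum_{i\neq j}u_iv_j$.
\item[(b)] If a set $S$ of coordinates is split uniformly at random into two parts $S',S''$ of equal size, then
$\E\max\{\psi(v|_{S'}),\psi(v|_{S''})\}\leq\frac12\psi(v)$ for every $v$.
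\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $v_{(1)}\geq\dots\geq v_{(D)}$ be the sorted entries of $v$.
The first sum in $\psi(v)$ equals $\sum_j(f(j)-f(j-1))v_{(j)}$.
The coefficients are nondecreasing in $j$.
By the rearrangement inequality, this sum is the minimum of $\sum_j(f(j)-f(j-1))v_{\pi(j)}$ over all permutations $\pi$.
A minimum of linear functions is superadditive.
Expanding the quadratic term now gives (a).

(b) We treat each term of $\psi$ separately.
Two distinct coordinates of $S$ fall into the same part with probability less than $\frac12$, which settles the quadratic term.
It remains to show that, for every $U\subseteq S$ of size $t$,
\[
\E f\bigl(\max\{|U\cap S'|,|U\cap S''|\}\bigr)\leq\tfrac12f(t).
\]
Both sides vanish for $t\leq4$, so let $\tau=\sqrt t>2$.
The variable $Z=|U\cap S'|-|U\cap S''|$ is a sum of $t$ signs whose pairwise products have negative expectation.
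Thus $\E Z^2\leq t$ and $\E|Z|/t\leq1/\tau$.
By convexity of $f$ on $[t/2,t]$,
\[
\E f\left(\frac{t+|Z|}{2}\right)
\leq f(t/2)+\frac{f(t)-f(t/2)}{\tau}
=\frac{(\tau-1)\bigl((\tau-2\sqrt2)_+\bigr)^2+2(\tau-2)^2}{2\tau}.
\]
We have $(\tau-1)\bigl((\tau-2\sqrt2)_+\bigr)^2\leq(\tau-2)^3$.
This is trivial for $\tau\leq2\sqrt2$, and otherwise follows from the AM--GM inequality because $1+4\sqrt2>6$.
So the expectation is at most $\frac12(\tau-2)^2=\frac12f(t)$.
\end{proof}

For $s\in\{16,32,\dots,D\}$, let $g_s(n)$ be the least potential of a palette that suffices for $n\one_S$, where $|S|=s$.
By symmetry, the choice of $S$ does not matter.
Under this budget at most $Dn$ intervals share a point.
The Kierstead--Trotter algorithm thus shows that the palette with $3Dn$ rows and all entries equal to $B$ suffices, so $g_s(n)\leq3BD^2n$.
The minimum is attained because $\psi$ takes finitely many values on rows.
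Lemmas~\ref{lem:chain} and~\ref{lem:psi}(a) give $g_s(n+n')\geq g_s(n)+g_s(n')$.
By Fekete's lemma, the finite limit
\[
\beta_s=\lim_{n\to\infty}\frac{g_s(n)}{n}
\]
exists.

\begin{lemma}\label{lem:beta}
For every $s\in\{16,32,\dots,D\}$, we have $\beta_s\geq s^2/64$.
\end{lemma}

\begin{proof}
If $|S|=16$, Presenter may introduce $n$ copies of one interval with weight $\one_S$.
So a palette that suffices for $n\one_S$ has $\sum_c\min_{i\in S}P_{c,i}\geq n$.
Its potential is at least $f(16)n=4n$, and hence $\beta_{16}\geq4$.

It remains to prove $\beta_s\geq4\beta_{s/2}$ for $s\geq32$.
Fix positive integers $R$ and $n$, and a set $S$ of size $s$.
Let $P$ suffice for $Rn\one_S$ and have $\Psi(P)=g_s(Rn)$.
By Lemma~\ref{lem:psi}(b), some split of $S$ into halves $S',S''$ satisfies
\begin{equation}\label{eq:split}
\sum_c\max\{\psi(P_c|_{S'}),\psi(P_c|_{S''})\}\leq\tfrac12g_s(Rn).
\end{equation}
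For $1\leq j\leq2R$, let $S_j=S'$ if $j$ is odd, and $S_j=S''$ if $j$ is even.
Apply Lemma~\ref{lem:chain} to the budgets $x^j=n(\one_{S_1}+\dots+\one_{S_j})$, and put $\Delta^j=P^j-P^{j-1}$.
Then $\sum_j\Delta^j\leq P$, each $\Delta^j$ suffices for $n\one_{S_j}$, and each $\Delta^j+\Delta^{j+1}$ suffices for $n\one_S$.

Call a color $c$ \emph{scattered} if $\Delta^j_c\neq0$ for at least two indices $j$, and $\sum_j\Delta^j_c$ has at least two nonzero coordinates.
Let $z$ be the number of scattered colors.
To bound $z$, consider two partitions of the indices:
\[
\{1,2\},\{3,4\},\dots,\{2R-1,2R\}
\qquad\text{and}\qquad
\{1\},\{2,3\},\dots,\{2R-2,2R-1\},\{2R\}.
\]
The \emph{loss} of a color $c$ in a partition is $\psi(P_c)-\sum_G\psi(v_G)$, where $G$ runs over the parts and $v_G=\sum_{j\in G}\Delta^j_c$.
All losses are nonnegative by Lemma~\ref{lem:psi}(a).

Two indices never share a part in both partitions.
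So if $c$ is scattered, then in one of the partitions at least two of the vectors $v_G$ are nonzero.
They are not all supported on one common coordinate.
Hence there are distinct parts $G,G'$ and distinct coordinates $i,i'$ with $(v_G)_i\geq1$ and $(v_{G'})_{i'}\geq1$.
By Lemma~\ref{lem:psi}(a), the loss of $c$ in this partition is at least $\eta$.
The two partitions have $2R-1$ parts of size two in total, and each of these gives a palette that suffices for $n\one_S$.
Adding up all the losses, we get
\begin{equation}\label{eq:z}
\eta z\leq2g_s(Rn)-(2R-1)g_s(n).
\end{equation}

Next, consider $\sum_j\psi(\Delta^j_c|_{S_j})$ for a single color $c$.
It is always at most $\psi(P_c)\leq BD$.
If $c$ is not scattered, then at most one of its terms is nonzero, so it is at most $\max\{\psi(P_c|_{S'}),\psi(P_c|_{S''})\}$.
By~\eqref{eq:split},
\[
2R\,g_{s/2}(n)\leq\sum_{j=1}^{2R}\Psi(\Delta^j|_{S_j})\leq\tfrac12g_s(Rn)+BDz .
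\]
Substitute~\eqref{eq:z}, divide by $Rn$, and let $n\to\infty$.
This gives
\[
2\beta_{s/2}\leq\frac{\beta_s}{2}+\frac{BD\beta_s}{\eta R}.
\]
Letting $R\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
By Lemma~\ref{lem:beta}, we have $g_D(mB)>D^2mB/65$ for all large $m$.
The palette with $\lfloor Dm/65\rfloor$ rows and all entries equal to $B$ has potential at most $D^2mB/65$.
So it does not suffice for the budget with $mB$ in every coordinate.
Presenter follows a winning strategy against this palette, with all weights divided by $B$ and with the colors of Algorithm numbered in order of first use.
To keep the coloring valid, Algorithm has to use more than $Dm/65$ colors.

To color the input off-line, process the intervals in reverse order of presentation.
When we reach an interval $I$, every colored interval that meets $I$ contains it.
In each of the $16$ nonzero coordinates of $I$, fewer than $mB$ of these intervals have nonzero weight.
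So each of these coordinates excludes at most $m-1$ colors.
The number of these intervals is less than $DmB/16\leq km$, so the cardinality constraint excludes at most $m-1$ further colors.
Thus one of $17m$ colors is always available.
\end{proof}

Theorem~\ref{thm:small} gives the right order of magnitude for every bound on the weights.

\begin{theorem}\label{thm:smallratio}
For every positive integer $B$, the deterministic competitive ratio of on-line $(k,d)$ interval coloring with weight vectors in $[0,1/B]^d$ is $\Theta(\min\{d,\ceil{k/B}\})$.
The implied constants do not depend on $k$, $d$ or $B$.
\end{theorem}

\begin{proof}
Let $\mu=\min\{d,\ceil{k/B}\}$.
If $\mu<16$, the trivial lower bound $1$ is enough.
Otherwise, let $D$ be the largest power of two not exceeding $\mu$.
Then $16\leq D\leq d$ and $DB\leq2k$.
By Theorem~\ref{thm:small}, the ratio is at least $D/(65\cdot17)\geq\mu/2210$.

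The upper bound $O(d)$ is from~\cite{EL}.
For finite $k$, Algorithm can also run the Kierstead--Trotter algorithm and merge its colors in consecutive groups of $\min\{B,k\}$.
The resulting coloring is valid, and on an $m$-colorable input it has at most $\ceil{3km/\min\{B,k\}}\leq3\ceil{k/B}m$ colors.
\end{proof}

\end{document}
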